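\documentclass{amsart}

\usepackage[english]{babel}
\usepackage{amssymb,mathtools}

\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[Maximal Load in a Model of Replication]{The Maximal Load in a Stochastic Model of Replication\\ with the Power of $d$ Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A storage system has $N$ nodes and $\beta N$ files. Nodes fail at rate $1$, and each file of a failed node moves to the node which, just before the failure, was the least loaded of $d\geq2$ random nodes. It is known that, if first $N$ and then $\beta$ go to infinity, the equilibrium load of a typical node, divided by $\beta$, has a limit supported by $[0,d/(d-1)]$. We determine the load of the \emph{most loaded} node. For fixed $d$, at equilibrium, with probability tending to $1$ as $N\to\infty$ and uniformly in $\beta\geq 1$, it is
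\[
\frac{d}{d-1}\beta+\frac{\log\beta}{2(d-1)}+\frac{\log\log N}{\log d}
+(\sigma_d+o(1))\,\beta\sqrt{\frac{2\log\log N}{N}}+O(1),
\]
with an explicit constant $\sigma_d$. Hence it is equivalent to $d\beta/(d-1)$ if and only if $\beta/\log\log N\to\infty$. When $\beta\gg\sqrt N(\log\log N)^{5/2}$, its fluctuations converge to an explicit Gumbel distribution.
\end{abstract}

\maketitle

\section{Introduction}
A distributed storage system protects its data by keeping several copies of each file. When a disk crashes, its contents are rebuilt on other nodes, and a placement policy decides where. If files are never moved for any other reason, a node accumulates them during its whole life. The capacity to be installed on the nodes is then dictated by the largest load in the network.

Sun, Simon, Monnet, Robert and Sens~\cite{SSMRS} introduced a Markovian model of this situation, with $N$ nodes and an average of $\beta$ files per node. Their main result, Theorem~3 of~\cite{SSMRS}, concerns the policy which sends each file to the less loaded of two random nodes. If $N\to\infty$ and afterwards $\beta\to\infty$, the equilibrium load of a given node, divided by $\beta$, becomes uniform on $[0,2]$. Sun and Robert~\cite{SR} extended the mean-field analysis to a class of graphs and to $d$ choices, for which the limit is supported by $[0,d/(d-1)]$. These results describe one typical node in an iterated limit. As noted in~\cite{SSMRS}, they give no bound on the maximal load, which is studied there by simulation.

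The present paper determines the maximal load $M$ of the finite system of~\cite{SSMRS} at equilibrium, for any fixed $d\geq2$ and with no relation imposed between $N$ and $\beta\geq1$. Let
\begin{equation}\label{const}
\begin{gathered}
\mu_N=\frac{d}{d-1}\beta+\frac{\log\beta}{2(d-1)}+\frac{\log\log N}{\log d},\\
\sigma_d=\frac{d}{(d-1)\sqrt{3(2d-1)(2d-3)}}.
\end{gathered}
\end{equation}

\medskip\noindent
\emph{A uniform expansion.} For each $\theta>0$ there is a constant $C_\theta$ such that, with probability tending to $1$ as $N\to\infty$, uniformly in $\beta\geq 1$,
\begin{equation}\label{J1}
\left|M-\mu_N-\sigma_d\,\beta\sqrt{\frac{2\log\log N}{N}}\right|\leq C_\theta+\theta\beta\sqrt{\frac{2\log\log N}{N}}.
\end{equation}
Thus $M$ is known up to an additive constant when $\beta=O(\sqrt{N/\log\log N})$. For two choices it is then $2\beta+\frac12\log\beta+\log_2\log N+O(1)$. Moreover, $M/\beta\to d/(d-1)$ exactly when $\beta/\log\log N\to\infty$. This is the condition under which the finite support property holds for all nodes at once.

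\medskip\noindent
\emph{A limit distribution.} If $\beta\gg\sqrt N(\log\log N)^{5/2}$ and $\ell=\sqrt{2\log\log N}$, then
\begin{equation}\label{J2}
\lim_{N\to\infty}\P\left(M\leq\mu_N+\frac{\sigma_d\beta}{\sqrt N}\Big(\ell+\frac{x}{\ell}\Big)\right)=\exp\left(-\frac{2d-3}{2\sqrt2\,\pi}\,e^{-x}\right),\quad x\in\R.
\end{equation}
These statements are Theorems~\ref{th1} and~\ref{th2} and Corollary~\ref{cor}.

\medskip
The term $\log\log N/\log d$ is familiar. See Azar et al.~\cite{ABKU} and Berenbrink et al.~\cite{BCSV} for balls into bins, and Vvedenskaya et al.~\cite{VDK} and Luczak and McDiarmid~\cite{LM} for tails and maxima of queues. Closer to our setting, Kaplan, Sapir and Stemmer~\cite{KSS} place $n$ balls in $n$ bins and let an adaptive adversary delete half of the bins, which are not replaced. They show that reallocation with two choices keeps the maximal load at $O(\log\log n)$. To our knowledge, no estimate of the form~\eqref{J1} or~\eqref{J2} was available for the model of~\cite{SSMRS}.

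The term with $\sigma_d$ has the following informal explanation. The randomness of the failures displaces the upper part of the load profile by $\beta N^{-1/2}H(t)$, where $H$ is a stationary Gaussian process. A node lifted by a peak of $H$ keeps its files until it fails, and some of these nodes survive for a time of order $\log N$. So $M$ records the maximum of $H$ over an interval of that length. The same mechanism produces the normalization in the theorem of Darling and Erd\H{o}s~\cite{DE}.

Several of our tools come from elsewhere: Lyapunov functions for stationary mean-field errors (see Ying~\cite{Ying}), Yurinskii's coupling for martingales (see Cattaneo et al.~\cite{CMU}), exponential potentials (see Peres et al.~\cite{PTW}) and the layered induction of~\cite{ABKU}. The main difficulty is that about $\beta$ levels separate the bulk from the edge. Errors cannot be allowed to add up from level to level, and $\beta$ may be much larger than $N$.

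Section~\ref{SecDef} defines the policy and Section~\ref{SecMath} gives the equations of evolution. Section~\ref{SecMax} follows the fluctuations from the bulk to the most loaded node and ends with the main theorems. The a priori estimates and the Gaussian approximation are proved in the Appendix.

\section{The Placement Policy}\label{SecDef}
There are $N$ nodes and $F\geq N$ files, and $\beta=F/N$. The integer $d\geq2$ is fixed. The nodes fail according to independent Poisson processes with rate $1$, and a failed node restarts at once with no file.

\subsection*{Power of $d$ Choices}
When node $i$ fails, each of its files independently samples $d$ distinct nodes, uniformly among the $N-1$ others, and goes to the least loaded one. The loads compared are those just before the failure, and ties are broken uniformly. For $d=2$ this is the model of Section~4.2 of~\cite{SSMRS}. For general $d$ it is the model of~\cite{SR} on the complete graph.

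The vector of loads $Q(t)=(Q_i(t))$ is a Markov process on a finite set, with generator $\Omega$. We take any invariant distribution and the corresponding stationary process, indexed by $t\in\R$. We put $M(t)=\max_iQ_i(t)$, and omit $t$ when it plays no role.

\section{Mathematical Model}\label{SecMath}
\subsection*{Notations}
We let $N\to\infty$ along an arbitrary sequence $F=F_N\geq N$, so that all limits are uniform in $F$. Inequalities are claimed for $N$ large. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d$. The abbreviation w.h.p.\ means with probability tending to $1$. A property holds w.h.p.\ on an event $\mathcal A$ if the probability that $\mathcal A$ occurs without it tends to $0$. Define
\begin{gather*}
L=\log N,\quad \ell=\sqrt{2\log L},\quad \eps=\frac{\beta}{\sqrt N},\quad \Lambda=\eps\ell,\quad \Delta=1+\Lambda^{2/3}+\frac{\eps}{L},\\
c_d=\frac{d}{d-1},\qquad \alpha=1-\frac1{2(d-1)},\qquad \kappa(y)=c_dy+\frac{\log y}{2(d-1)}.
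\end{gather*}
Thus $\mu_N=\kappa(\beta)+\log_dL$. The number $\eps$ need not be small, and $\Delta$ will be the order of our errors. We use a step $h$ between levels, and a bound $m$ on the number of files that a node receives at once:
\begin{itemize}
\item[---] in the \emph{fine regime} $\eps\leq L^8$, we take $h=1$ and $m=30$;
\item[---] in the \emph{coarse regime} $\eps>L^8$, we take $h=\lceil\eps/L^4\rceil$ and $m=\lfloor h/2\rfloor$.
\end{itemize}
One always has $1+\eps\leq2L^8h$ and $h\leq\Delta$. In the coarse regime, $hL\leq\Delta$.

\subsection*{Equations of Evolution}
Let
\[
x_k=\frac1N\sum_i\ind{Q_i\geq k},\qquad s_k=\frac1N\sum_i(Q_i-k)^+=\sum_{j>k}x_j,\qquad p_k=x_k^d-x_{k+1}^d.
\]
In particular $s_0=\beta$, and $x_k=1$ for $k\leq0$. A file of node $i$ goes to a node with load at least $k$ with probability $\binom{Nx_k-\ind{Q_i\geq k}}{d}/\binom{N-1}{d}$. Therefore
\begin{equation}\label{dest1}
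x_k^d-Cx_k^{d-1}/N\leq\P(\text{load of the destination}\geq k)\leq(1+C/N)x_k^d.
\end{equation}
It goes to node $j$ only if $j$ is sampled together with $d-1$ nodes of load at least $Q_j$, so
\begin{equation}\label{dest2}
\P(\text{destination}=j)\leq\min\big(d/(N-1),\,Cx_{Q_j}^{d-1}/N\big).
\end{equation}
In particular the destination has load exactly $k$ with probability at most $Cp_k$.

Number the files of the failed node. The \emph{height} of a file is $1$, plus the load of its destination before the failure, plus the number of earlier files with the same destination. Given the state and the destination, this last number is stochastically smaller than a binomial variable $B^*$ with parameters $M$ and $d/(N-1)$. Probabilities and expectations involving $B^*$ are conditional on the state.

Let $U_{i,k}$ be the number of files which get a height larger than $k$ when node $i$ fails. The corresponding jump of $s_k$ is $(U_{i,k}-(Q_i-k)^+)/N$. Hence, for $k\geq0$,
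\begin{equation}\label{sde}
\diff s_k=(-s_k+\beta x_k^d+\rho_k)\diff t+\diff\cM_k,
\end{equation}
where $\cM_k$ is a martingale, $\rho_0=0$ and
\begin{equation}\label{rho}
-\frac{C\beta}{N}x_k^{d-1}\leq\rho_k\leq\frac{C\beta}{N}x_k^{d-1}+C\beta\sum_{n\geq1}\P(B^*\geq n)\,p_{k-n}.
\end{equation}
Since $\sum_{k\geq1}x_k=\beta\leq M$ and $\sum_kp_k=1$, it follows that
\begin{equation}\label{rho1}
\sum_{k\geq 0}|\rho_k|\leq C\beta M/N.
\end{equation}

We shall often use the fact that, w.h.p., all nodes fail in a given interval of length $2L$. The next lemma is proved in the Appendix.

\begin{lemma}\label{apriori}\
\begin{enumerate}
\item[(a)] There is $C_0$ such that $\P(M>C_0\beta L)\leq N^{-9}$, and $\E(M^4)\leq C(\beta L)^4$. In a state with $M\leq C_0\beta L$ one has $\P(B^*\geq m)\leq N^{-10}$. W.h.p., throughout $[-7L,0]$, $M\leq C_0\beta L$ and no node receives more than $m$ files from one failure.
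\item[(b)] Let $k\geq1$, $y>0$ and $t_0\in[-7L,0]$ be deterministic. The following holds w.h.p.\ on the event that $\beta x_k^{d-1}\leq y$ on $[t_0,0]$. For all $t\in[t_0,0]$, every node whose load is less than $k$ at some instant of $[t_0,t]$ has, at time $t$, a load at most
\[
k+m+CL/\log(1+1/y).
\]
\end{enumerate}
\end{lemma}

\subsection*{Stationary Profiles}
For $b>0$ and $\eta\in[0,1]$, let $f(v)=bv^d+\eta v$. A \emph{$(b,\eta)$-profile} is a positive sequence $(v_j)$ such that $f(v_{j-1})-f(v_j)=v_j$. It is determined by its first term and decreases to $0$.

\begin{lemma}\label{profile}
Let $(v_j)_{j\geq0}$ be a $(b,\eta)$-profile and $y_j=bv_j^{d-1}$. Then
\[
1\leq v_{j-1}/v_j\leq1+1/(dy_j)\quad\text{and}\quad y_{j-1}-y_j\leq1.
\]
If $y_j\geq1$, then $j\leq Cy_0$,
\[
\sum_{i=1}^j\frac1{y_i}\leq C\Big(1+\log\frac{y_0}{y_j}\Big),\qquad\sum_{i=1}^j\frac1{y_i^2}\leq\frac C{y_j},
\]
and $j=\kappa(y_0)-\kappa(y_j)+O(1+\eta\log y_0)$.
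\end{lemma}
\begin{proof}
With $r=v_{j-1}/v_j$, the recursion reads $y_j(r^d-1)+\eta(r-1)=1$. Since $y_{j-1}-y_j=y_j(r^{d-1}-1)$, the first assertions follow. If $y_j\geq1$, then $r\leq3/2$ and $y_j(r^d-1)\geq1/2$, so $y_{j-1}-y_j\geq c$. This bounds $j$ and the two sums. Finally $r^d=1+1/y_j+O(\eta/y_j^2)$, whence
\[
y_{j-1}-y_j=\frac{d-1}{d}-\frac{d-1}{2d^2y_j}+O\Big(\frac\eta{y_j}+\frac1{y_j^2}\Big).
\]
Therefore $\kappa(y_{j-1})-\kappa(y_j)=1+O(\eta/y_j+1/y_j^2)$, and it remains to sum.
\end{proof}

Let $(\xi_k)$ be the $(\beta,0)$-profile with $\xi_0=1$. It is the tail of the invariant mean-field distribution of~\cite{SSMRS,SR}. We write $\bar s_k=\beta\xi_k^d=\sum_{j>k}\xi_j$ and $e_k=x_k-\xi_k$.

\subsection*{Linearization}
Let $(v_j)_{j\geq k'}$ be a $(\beta,0)$-profile indexed from some $k'\geq0$. Put $a_j=d\beta v_j^{d-1}$ and $D_j=s_j-\beta v_j^d$. For $j>k'$ we have $D_{j-1}-D_j=x_j-v_j$, and~\eqref{sde} becomes
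\[
\diff D_j=\big(-D_j+a_j(D_{j-1}-D_j)+R_j+\rho_j\big)\diff t+\diff\cM_j,
\]
where $R_j=\beta(x_j^d-v_j^d)-a_j(x_j-v_j)\geq0$ by convexity.

Fix $k>k'$. Let $(K_r)$ be an auxiliary process which starts at $k$ and jumps from $j$ to $j-1$ at rate $a_j$, until the time $\tau$ at which it is absorbed in $k'$. Its law and expectation are denoted by $\mathbf P$ and $\mathbf E$, and $G_j(r)=e^{-r}\mathbf P(K_r=j)$. Variation of constants gives, for $t_0\leq t$,
\begin{multline}\label{duh}
D_k(t)=\mathbf E\big[e^{-\tau}D_{k'}(t-\tau)\ind{\tau\leq t-t_0}\big]+\sum_{j=k'+1}^kG_j(t-t_0)D_j(t_0)\\
+\sum_{j=k'+1}^k\int_{t_0}^tG_j(t-r)\big[(R_j+\rho_j)(r)\diff r+\diff\cM_j(r)\big].
\end{multline}

\section{The Maximal Load}\label{SecMax}
\subsection{Fluctuations in the Bulk}
The three statements of this subsection are proved in the Appendix.

\begin{proposition}\label{var}
At equilibrium,
\[
\E\sum_{k\geq1}\xi_k^{d-1}e_k^2\leq\frac{C\beta L}{N}\qquad\text{and}\qquad\E\sum_{k\geq1}|e_k|\leq C(1+\eps)L.
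\]
\end{proposition}

\begin{lemma}\label{gauss}
There is a centered stationary Gaussian process $H$ with $C^1$ paths and covariance
\[
\E(H(0)H(t))=\sigma_d^2\big(2e^{-(d-1)|t|}-e^{-2(d-1)|t|}\big).
\]
W.h.p., $|H|+|H'|\leq C\ell$ on $[-5L,0]$. If $H^*(a)=\max_{[0,aL]}H$ for a fixed $a>0$, then
\begin{equation}\label{gumbel}
\lim_{N\to\infty}\P\big(H^*(a)\leq\sigma_d(\ell+x/\ell)\big)=\exp\Big(-\frac{a(d-1)}{\sqrt2\,\pi}e^{-x}\Big),\quad x\in\R.
\end{equation}
\end{lemma}

\begin{proposition}[Gaussian Approximation]\label{bulk}
There are a deterministic level $k_0$ and a coupling of $Q$ with $H$ with the following properties. If $\beta\leq N^{1/4}$ then $k_0=0$, and otherwise $L^{-30}\leq\xi_{k_0}\leq2L^{-30}$. With $u_0=\xi_{k_0}$ and $Y=\beta u_0^{d-1}$, w.h.p., for all $t\in[-5L,0]$,
\begin{gather}
\big|s_{k_0}(t)/u_0-Y-\eps H(t)\big|\leq1+\eps/L,\label{b1}\\
x_{k_0-m}(t)\leq Cu_0,\qquad M(t)\leq k_0+CLY.\label{b2}
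\end{gather}
\end{proposition}

Considering the two cases in the definition of $k_0$, and using Lemma~\ref{profile} for the last relation, one gets $Y\geq 1$ and
\begin{equation}\label{Y}
\begin{gathered}
1+\Lambda\leq CY,\qquad\Lambda^2/Y\leq\Delta,\qquad\beta Y/N\leq2L^{-30}(1+\eps)^2,\\
k_0+\kappa(Y)=\kappa(\beta)+O(1).
\end{gathered}
\end{equation}
From now on, $\delta\in(0,1/(10d)]$ is fixed and $z=z_N\in[0,2\sigma_d\Lambda]$ is deterministic. Martingales and stopping times refer to the filtration of $Q$ alone. The process $H$ is used only in pathwise arguments.

\subsection{An Upper Bound near the Edge}
If $\eps H$ stays below $z$ during a suitable interval, the profile is not shifted by much more than $z$.

\begin{proposition}\label{upper}
There are a constant $C_1$ and a deterministic interval $I$ of length $(\alpha+3\delta)L$ such that the following holds with $k_1=\lceil\kappa(\beta)+z+C_1\Delta\rceil$. W.h.p.\ on the event $\{\eps\max_IH\leq z\}$, for all $t\in[-(\alpha+\delta)L,0]$ and all $k\geq k_0-m$,
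\begin{equation}\label{env}
\beta x_k(t)^{d-1}\leq C\big(h+(k_1-k)^+\big),\qquad s_{k_1}(t)\leq Ch(h/\beta)^{1/(d-1)}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the barrier.} Put $b=\beta/h$, $\eta=L^{-1}$, $\zeta=L^{-2}$, $\lambda=L^4$ and $z'=z+\eps/L+200$. Let $(v_j)$ be the $(b,\eta)$-profile with $hy_0=Y+z'/c_d$. By~\eqref{Y},
\begin{equation}\label{small}
100\leq y_0\leq CY/h,\quad u_0\leq v_0\leq Cu_0,\quad b\leq L^8\sqrt N,\quad\frac{bY}{Nh}\leq8L^{-14}.
\end{equation}
Let $J$ be the last index with $y_J\geq100$. By Lemma~\ref{profile}, $J\leq\kappa(y_0)+C$. Hence $Jh\leq\kappa(Y)+z'+C$ in the fine regime, and $Jh\leq c_dY+z'+ChL$ in the coarse regime. In both cases $k_0+Jh\leq k_1$ if $C_1$ is large.

Let $t_0=-(1+2\delta)L$ and $I=[t_0,-(1-\alpha-\delta)L]$. For $t\in[t_0,0]$ define
\[
\gamma(t)=\big(1-(1-2^{1-d})e^{(d-1)t}\big)^{-1/(d-1)},\qquad A(t)=N^{\delta/2}e^{-(1-\eta)(t-t_0)}.
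\]
Then $1\leq\gamma\leq2$ and $\gamma'=\gamma^d-\gamma$. For $0\leq j\leq J$ put
\[
S_j=s_{k_0+jh}/h,\qquad\Gamma_j=\gamma f(v_j)+A,\qquad Z_j=(S_j-\Gamma_j)/v_j.
\]
Note that
\begin{equation}\label{Gamma}
\Gamma_j'+\Gamma_j=\gamma^dv_jy_j+\eta(\gamma^dv_j+A).
\end{equation}

\emph{Step 2: boundary and initial values.} By Bernoulli's inequality,
\[
hf(v_0)\geq\beta v_0^d=u_0Y\big(1+z'/(c_dY)\big)^{c_d}\geq u_0(Y+z').
\]
So~\eqref{b1} gives $Z_0\leq0$ on $I$, w.h.p.\ on the event of the statement. At later times $\gamma-1\geq cN^{-1/2+\delta}$. Then $(\gamma-1)hf(v_0)\geq u_0\eps N^{\delta/2}$, which w.h.p.\ exceeds $u_0\eps|H|$. Hence $Z_0\leq0$ on all of $[t_0,0]$.

Let $\bar S_j=\bar s_{k_0+jh}/h$ and $\psi(s)=s+(s/b)^{1/d}$. Since $(\xi_k)$ decreases, $\psi(\bar S_j)\leq\bar S_{j-1}$. Also $\psi(f(v_j))\geq f(v_{j-1})$. By induction, $\bar S_j\leq f(v_j)$ for all $j$. Proposition~\ref{var} shows that w.h.p.
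\[
\sup_{k\geq 0}|s_k(t_0)-\bar s_k|\leq(1+\eps)L^2\leq hN^{\delta/2},
\]
and then $Z_j(t_0)\leq0$ for all $j$.

\emph{Step 3: the drift.} Let $T$ be the first time from $t_0$ on at which $Z_0>0$, or some $Z_j\geq\zeta$, or $M>C_0\beta L$, or~\eqref{b2} fails. Before $T$, for $0\leq j\leq J$ and $k=k_0+jh$,
\begin{equation}\label{slope}
x_{k-m}\leq C(v_j+A).
\end{equation}
To see this, let $n=\lfloor y_j\rfloor$. Lemma~\ref{profile} gives $v_{(j-n)^+}\leq Cv_j$. If $j\leq n$, use~\eqref{b2}. Otherwise
\[
x_{k-m}\leq\frac{s_{k-nh}}{nh-m}\leq\frac2n\big(2f(v_{j-n})+A+\zeta v_{j-n}\big)\leq C(v_j+A).
\]

Call a failure \emph{bad} if it sends more than $m$ files to one node, or more than $C'LY$ files to nodes with load at least $k_0-m$. Before $T$, the latter number is binomial with mean at most $CLY$. For $C'$ large, Chernoff's bound and Lemma~\ref{apriori} show that a failure is bad with probability at most $2N^{-9}$. So w.h.p.\ there is no bad failure in $(t_0,T\wedge0]$. Let $\Psi_j=e^{\lambda Z_j}$ before the first bad failure, and $\Psi_j=0$ from then on.

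Fix $1\leq j\leq J$, $k=k_0+jh$ and a time before $T$ and before any bad failure. Both $(Q_i-k)^+$ and $U_{i,k}\ind{\text{not bad}}$ are at most $CLY$. Since $v_j\geq cy_j/b$, Relation~\eqref{small} gives $\lambda CLY/(Nhv_j)\leq\zeta/y_j$. For $0\leq a,a'\leq\omega\leq1$ one has $e^{a-a'}-1\leq(1+\omega)a-(1-\omega)a'$. The drift of $\Psi_j$ is therefore at most
\begin{equation}\label{drift}
\frac{\lambda\Psi_j}{v_j}\Big[-\Gamma_j'-\Big(1-\frac\zeta{y_j}\Big)S_j+\Big(1+\frac\zeta{y_j}\Big)P_j\Big],
\end{equation}
where, by~\eqref{dest1},
\[
P_j=\frac1{Nh}\sum_i\E\big(U_{i,k}\ind{\text{not bad}}\mid Q\big)\leq(1+C/N)\,b\,\E\big(x_{k-(B^*\wedge m)}^d\big).
\]
In the coarse regime, $x_{k-n}\leq(S_{j-1}-S_j)/(1-n/h)$ for $0\leq n\leq m$, and $\E B^*/h\leq CbL/N\leq\zeta/y_j$ by~\eqref{small}. In the fine regime $x_k=S_{j-1}-S_j$, and~\eqref{b2} and~\eqref{small} give
\[
b\,\P(B^*\geq1)\,x_{k-m}^d\leq CL(\beta Y/N)\,x_{k-m}\leq\zeta x_{k-m}.
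\]
With~\eqref{slope} we obtain, in both regimes,
\[
(1+\zeta/y_j)P_j\leq(1+C\zeta/y_j)\,b(S_{j-1}-S_j)^d+C\zeta(v_j+A).
\]
Next, $v_{j-1}/v_j\leq1+1/(dy_j)$ and $Z_{j-1}\leq\zeta$, so
\[
0\leq S_{j-1}-S_j\leq v_j\big(\gamma+Z_{j-1}-Z_j+\zeta/(dy_j)\big).
\]
Hence, with $y_j'=y_j+C''\zeta$ for a large constant $C''$,
\begin{align*}
(1+C\zeta/y_j)\,b(S_{j-1}-S_j)^d&\leq v_jy_j'\gamma^de^{d(Z_{j-1}-Z_j)/\gamma}\\
&\leq v_jy_j'\gamma^d\Big(1+\frac d{\gamma\lambda}\big(e^{\lambda(Z_{j-1}-Z_j)}-1\big)\Big).
\end{align*}
The last inequality is the concavity of $x\mapsto x^{d/(\gamma\lambda)}$.

Insert these bounds in~\eqref{drift}, and use~\eqref{Gamma}, $S_j=\Gamma_j+v_jZ_j$ and $S_j/y_j\leq C(v_j+A)$. The error terms total at most $C\zeta(v_j+A)$, which is less than $\eta(\gamma^dv_j+A)$. Since $-\lambda Z_j\Psi_j\leq1$, the drift of $\Psi_j$ is at most
\[
1+d\gamma^{d-1}y_j'(\Psi_{j-1}-\Psi_j).
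\]

\emph{Step 4: conclusion.} Let $\Phi=\sum_{j=1}^J\Psi_j/y_j'$. The differences telescope and $\Psi_0\leq1$, so the drift of $\Phi$ is at most $CL$ before $T$. On the event that all $Z_j(t_0)\leq0$ we have $\Phi(t_0)\leq CL$, and the expectation of $\Phi(T\wedge0)$ on this event is at most $CL^2$. If some $Z_j(T)\geq\zeta$ and no bad failure has occurred, then $\Phi(T)\geq e^{L^2}/N$. By Markov's inequality, this has a vanishing probability of happening by time $0$. The other causes of stopping are excluded by Step~2, Lemma~\ref{apriori} and Proposition~\ref{bulk}. So $T>0$, w.h.p.\ on the event of the statement.

For $t\geq-(\alpha+\delta)L$ we have $A(t)\leq CN^{\alpha-1-\delta/2}\leq b^{-1/(d-1)}\leq v_J$. Then~\eqref{slope} gives
\[
\beta x_{k_0+jh-m}^{d-1}\leq Chy_j\leq Ch(101+J-j),\qquad0\leq j\leq J.
\]
Moreover $S_J\leq Cv_J\leq Cb^{-1/(d-1)}$. Since $x_k$ and $s_k$ are nonincreasing in $k$ and $k_0+Jh\leq k_1$, Relation~\eqref{env} follows.
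\end{proof}

Let $k_2$ be the value of $k_1$ for $z=2\sigma_d\Lambda$. For this $z$, the event of Proposition~\ref{upper} holds w.h.p., by~\eqref{gumbel}. We cover $[-7L,0]$ by finitely many translates of the time interval, use stationarity, and then apply Lemma~\ref{apriori}(b). This shows that w.h.p.
\begin{equation}\label{env2}
\begin{gathered}
\text{\eqref{env} holds on $[-7L,0]$ with $k_2$ in place of $k_1$,}\\
\text{and $M\leq k_2+CLh$ on $[-5L,0]$.}
\end{gathered}
\end{equation}

\subsection{A Lower Bound near the Edge}
Conversely, a peak of $H$ travels to the edge of the profile. Let $\mathcal T=L^{-2}\Z\cap[-(\alpha-\delta)L-1,-\delta L]$, a set of $O(L^3)$ instants.

\begin{proposition}\label{lower}
There are a deterministic level $k\geq0$ with $|k-\kappa(\beta)-z|\leq C\Delta$, and a deterministic interval $I'$ of length $(\alpha-2\delta)L$, such that w.h.p.\ on the event $\{\eps\max_{I'}H\geq z\}$ there is $t\in\mathcal T$ with
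\[
x_k(t)\geq\frac{c\Delta}{1+\Lambda}\Big(\frac\Delta\beta\Big)^{1/(d-1)}.
\]
\end{proposition}
\begin{proof}
Let $(v_j)_{j\geq k_0}$ be the $(\beta,0)$-profile with $y_{k_0}=Y+z/c_d$, where $y_j=\beta v_j^{d-1}$. Let $C_2\geq1$ be a constant to be chosen. If $y_{k_0+1}<C_2\Delta$, then $Y\leq C_2\Delta+1$. This forces $k_0=0$ and $\beta\leq2C_2+1$, and the level $k=0$ works. Otherwise let $k>k_0$ be the last index with $y_k\geq C_2\Delta$. By Lemma~\ref{profile} and~\eqref{Y},
\[
j=\kappa(\beta)+z-\kappa(y_j)+O(1)\quad\text{for }k_0\leq j\leq k.
\]
So $k$ is at the required place, and $k_2-j\leq CL^2y_j$. Also $u_0\leq v_{k_0}\leq C$, and $v_k^{d-1}\geq\Delta/\beta\geq1/(L\sqrt N)$.

We apply~\eqref{duh} with $k'=k_0$, $t_0=-5L$ and $t\in\mathcal T$, and drop the terms $R_j\geq0$. We claim that, for a suitable $t$, each remaining term is at least $-Cv_k\Delta$, with $C$ independent of $C_2$. The inequalities $v_{i-1}/v_i\leq1+1/a_i$ and $\sum_{i\leq k} a_i^{-2}\leq C$ give $\mathbf Ee^{-\tau}\leq v_k/u_0$ and, for $p=1,2$,
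\begin{equation}\label{green}
\int_0^\infty e^{-pr}\mathbf P(K_r=j)\diff r=\frac1{a_j+p}\prod_{i=j+1}^k\frac{a_i}{a_i+p}\leq\frac C{y_j}\Big(\frac{v_k}{v_j}\Big)^p.
\end{equation}
By~\eqref{env2} and Lemma~\ref{apriori}, w.h.p., on $[-5L,0]$ and for $k_0<j\leq k$,
\begin{equation}\label{loc}
x_{j-m}^{d-1}\leq CL^2v_j^{d-1},\qquad M-j\leq CL^2y_j,\qquad M\leq C_0\beta L.
\end{equation}

\emph{Initial term.} Since $D_j\geq-C\beta$ and $t-t_0\geq4L$, it is at least $-C\beta N^{-4}\geq-v_k\Delta$.

\emph{The terms $\rho_j$.} By~\eqref{rho} and~\eqref{loc}, $\rho_j\geq-CL^2y_j/N$. Using~\eqref{green} and $y_j\leq C\beta v_j$, their contribution is at least
\[
-CL^2v_k\frac\beta N\sum_j\frac1{y_j}\geq-CL^3v_k\frac\beta N\geq-v_k\Delta.
\]

\emph{Martingale term.} Stop the martingales when~\eqref{loc} first fails. Except with probability $N^{-9}$, $U_{i,j}$ is at most the number of files sent to nodes with load at least $j-m$. This number is binomial with mean at most $CL^5y_jv_j$. The bracket of $\cM_j$ thus has a density at most
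\[
\frac1N\Big(x_j((M-j)^+)^2+\max_i\E(U_{i,j}^2\mid Q)\Big)\leq CL^{10}\frac{y_j^2v_j}N.
\]
Apply Jensen's inequality with the weights $\mathbf P(K_r=j)$, and then~\eqref{green} and~\eqref{Y}. The variance of the martingale term is at most
\[
CL^{10}v_k^2\sum_j\frac{y_j}{Nv_j}\leq CL^{10}v_k^2\frac{\beta Y}N\leq CL^{-18}(v_k\Delta)^2.
\]
By Chebyshev's inequality, w.h.p.\ this term is at least $-v_k\Delta$ for all $t\in\mathcal T$.

\emph{Boundary term.} Under the law $\mathbf P$ tilted by $e^{-\tau}$, the variable $\tau$ is a sum of independent exponential variables with rates $1+a_j$, $k_0<j\leq k$. Its variance is at most $C/y_k\leq C/\Delta$. Since $\log(v_{j-1}/v_j)=1/a_j+O(y_j^{-2})$, its mean $\bar\tau$ is at most $\log(v_{k_0}/v_k)+C\leq L$. Take
\[
I'=[-(\alpha-\delta)L-\bar\tau,\,-\delta L-\bar\tau].
\]
Suppose that $\eps H(t^*)\geq z$ for some $t^*\in I'$, and let $t$ be the largest point of $\mathcal T$ not exceeding $t^*+\bar\tau$. As $c_d\leq2$, we have $\beta v_{k_0}^d\leq u_0(Y+z+z^2/Y)$. So~\eqref{b1}, \eqref{Y} and the bound on $H'$ give
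\[
D_{k_0}(r)\geq-Cu_0(\Delta+\Lambda|r-t^*|),\qquad r\in[-5L,0].
\]
The boundary term is then at least $-Cv_k(\Delta+\Lambda L^{-2}+\Lambda\Delta^{-1/2})$. Since $\Lambda\leq\min(L^2\Delta,\Delta^{3/2})$, the claim is proved.

For $C_2$ large we conclude that
\[
s_k(t)\geq v_k(y_k-C\Delta)\geq\tfrac12C_2\Delta(\Delta/\beta)^{1/(d-1)}.
\]
By~\eqref{env2} and $h\leq\Delta$, a further increase of $C_2$ ensures that $s_{k_2}(t)\leq s_k(t)/2$. Then $k<k_2$ and $x_k(t)\geq s_k(t)/(2(k_2-k))$. Finally $k_2-k\leq C(1+\Lambda)$.
\end{proof}

\subsection{The Last Levels}
In the fine regime the term $\log_dL$ remains to be accounted for. Put $v_*=\beta^{-1/(d-1)}$ and $w_k=x_k/v_*$.

\begin{proposition}\label{ode}
In the fine regime, w.h.p., for all $k\geq0$ with $|k-\kappa(\beta)|\leq L^9$ and all $-3L\leq t'\leq t\leq0$,
\[
\Big|w_{k+1}(t)-e^{-(t-t')}w_{k+1}(t')-\int_{t'}^te^{-(t-r)}\big(w_k^d-w_{k+1}^d\big)(r)\diff r\Big|\leq N^{-1/5}.
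\]
\end{proposition}
\begin{proof}
These levels are at least $k_0$. By~\eqref{env2}, we may stop the process so that $w_{k-m}\leq L^{O(1)}$ and $M\leq C_0\beta L$, and w.h.p.\ this changes nothing. Since $\beta v_*^d=v_*$, Equation~\eqref{sde} shows that the drift of $w_{k+1}$ is
\[
-w_{k+1}+w_k^d-w_{k+1}^d+(\rho_k-\rho_{k+1})/v_*.
\]
The sum in~\eqref{rho} is at most $\P(B^*\geq1)x_{k-m}^d+N^{-10}$, and $v_*\geq1/\beta$. So the last term of the drift is at most $L^{O(1)}\beta/N\leq L^{O(1)}N^{-1/2}$ in absolute value.

The number of files that a failure sends to nodes with load at least $k-m$ is binomial with mean at most $L^{O(1)}v_*$. Except with probability $N^{-9}$, it bounds the increase of $Nx_{k+1}$. The martingale part of $w_{k+1}$ therefore has a bracket with density at most $L^{O(1)}/(Nv_*)\leq L^{O(1)}N^{-1/2}$. By Doob's inequality and a union bound, w.h.p.\ all these martingales stay within $N^{-2/9}$ of their initial values. An integration by parts completes the proof.
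\end{proof}

\subsection{The Maximal Load at Equilibrium}
\begin{proposition}\label{key}
There is $C_\delta$, depending only on $d$ and $\delta$, such that
\begin{align*}
\P(M>\mu_N+z+C_\delta\Delta)&\leq\P\big(\eps H^*(\alpha+3\delta)>z\big)+o(1),\\
\P(M\geq\mu_N+z-C_\delta\Delta)&\geq\P\big(\eps H^*(\alpha-2\delta)\geq z\big)-o(1).
\end{align*}
\end{proposition}
\begin{proof}
We estimate $M(0)$. Since $H$ is stationary, only the lengths of $I$ and $I'$ matter.

\emph{Upper bound.} Assume that the conclusion of Proposition~\ref{upper} holds. In the coarse regime, at most $CN^\alpha$ nodes have a load at least $k_1$ at time $-(\alpha+\delta)L$. W.h.p.\ all of them fail before time $0$. Lemma~\ref{apriori}(b) with $y=Ch$ gives $M(0)\leq k_1+CLh\leq k_1+C\Delta$.

In the fine regime, suppose first that $\eps\geq1/L$. Since $x_{k_1+n}\leq s_{k_1}/n$, there is a constant $n_0$ such that $w_{k_1+n_0}\leq1/8$ on $[-(\alpha+\delta)L,0]$. Suppose that $w_k\leq\theta\leq1$ on $[t',0]$, with $\theta^d\geq N^{-1/5}$. Then Proposition~\ref{ode} gives
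\[
w_{k+1}\leq3\theta^d\quad\text{on }[t'+d\log(1/\theta),0].
\]
Iterate with $\theta_0=1/8$ and $\theta_{i+1}=3\theta_i^d$, for which $cd^i\leq\log(1/\theta_i)\leq Cd^i$. Stop at the first $n$ with $\theta_n\leq N^{-\delta'}$, where $0<\delta'\leq1/(5d)$. Then $n\leq\log_dL+C$, and the time used is at most $C\delta'L$. We choose $\delta'$ so that this is at most $\delta L/2$.

With $k=k_1+n_0+n$ we have obtained $\beta x_k^{d-1}\leq N^{-\delta'}$ on $[-(\alpha+\delta/2)L,0]$. At the beginning of this interval at most $Nv_*\leq LN^\alpha$ nodes have a load at least $k$, and w.h.p.\ all of them fail before time $0$. By Lemma~\ref{apriori}(b), $M(0)\leq k+m+C/\delta'$.

If $\eps<1/L$, then $k_2=\kappa(\beta)+O(1)$. Run the same induction from time $-3L$ and level $k_2$, using~\eqref{env2}. It is completed by time $-2L$. W.h.p.\ every node fails in $[-2L,0]$, and the same bound follows.

\emph{Lower bound.} Assume that the conclusion of Proposition~\ref{lower} holds. In the coarse regime put $n=0$. Then $Nx_k(t)\geq N^\alpha L^{-4}$, and $\log_dL\leq\Delta$.

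In the fine regime, $w_k(t)\geq\theta_0:=c/(1+\Lambda)$. Suppose that $w_j(r)\geq\theta$, with $N^{-\delta/2}\leq\theta\leq1$. Proposition~\ref{ode} gives $w_j\geq\theta/3$ on $[r,r+1]$; for $j=0$ this is trivial. If $w_{j+1}\geq\theta/6$ at some instant of this interval, then $w_{j+1}(r+1)\geq\theta/18$. If not, $w_j^d-w_{j+1}^d\geq(\theta/6)^d$ on the whole interval. In both cases
\[
w_{j+1}(r+1)\geq(\theta/18)^d.
\]
After $i$ steps, the bound $\theta_i$ so obtained satisfies $\log(1/\theta_i)\leq Cd^i\log(2+\Lambda)$. We can therefore make $n=\lfloor\log_dL-C'_\delta\Delta\rfloor^+$ steps while $\theta_i\geq N^{-\delta/2}$, if $C'_\delta$ is large. Note that $t+n\leq0$.

In both regimes, at least $N^{\alpha-\delta/2}L^{-8}$ nodes have a load at least $k+n$ at time $t+n$. For each fixed $t\in\mathcal T$, given the past at time $t+n$, these nodes survive until time $0$ independently, each with probability at least $N^{\delta-\alpha}/e$. The probability that none survives is at most $\exp(-N^{\delta/3})$. A union bound over $\mathcal T$ shows that w.h.p.\ $M(0)\geq k+n\geq\mu_N+z-C_\delta\Delta$.
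\end{proof}

We come to the main results. Recall the definitions~\eqref{const}, and that $\Lambda=\beta\sqrt{2\log\log N/N}$.

\begin{theorem}[Maximal Load at Equilibrium]\label{th1}
Fix $d\geq2$ and $\theta>0$. There is $C_\theta$, depending only on $d$ and $\theta$, such that, at equilibrium,
\[
\lim_{N\to\infty}\ \sup_{F\geq N}\ \P\big(|M-\mu_N-\sigma_d\Lambda|>C_\theta+\theta\Lambda\big)=0.
\]
\end{theorem}
\begin{proof}
We may assume that $\theta\leq\sigma_d$. By~\eqref{gumbel}, $\eps H^*(a)/\Lambda\to\sigma_d$ in probability for each $a>0$. Apply Proposition~\ref{key} with $\delta=1/(10d)$ and $z=(\sigma_d\pm\theta/2)\Lambda$. Then note that $C_\delta\Delta\leq C_\theta+\theta\Lambda/2$ for a suitable $C_\theta$.
\end{proof}

\begin{corollary}\label{cor}
Let $\beta=\beta_N\geq1$. At equilibrium, $M/\beta$ converges in probability to $d/(d-1)$ if and only if $\beta/\log\log N\to\infty$.
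\end{corollary}
\begin{proof}
By Theorem~\ref{th1}, w.h.p.
\[
\frac M\beta-c_d=\frac1\beta\Big(\frac{\log\beta}{2(d-1)}+\log_dL+O(1)\Big)+O\Big(\frac{\ell}{\sqrt N}\Big).
\]
The right-hand side tends to $0$ if and only if $\beta/\log L\to\infty$.
\end{proof}

\begin{theorem}[Fluctuations at High Load]\label{th2}
Fix $d\geq2$ and assume that
\[
\frac{\beta}{\sqrt N(\log\log N)^{5/2}}\to\infty.
\]
Then, at equilibrium, the convergence~\eqref{J2} holds for every $x\in\R$.
\end{theorem}
\begin{proof}
The assumption means that $\eps/\ell^5\to\infty$, so that $\Delta=o(\eps/\ell)$. Use Proposition~\ref{key} with $z=\sigma_d\eps(\ell+x/\ell)\mp2C_\delta\Delta$, and then~\eqref{gumbel}. The limit points of the probability in~\eqref{J2} lie between the values of the right-hand side of~\eqref{gumbel} at $a=\alpha+3\delta$ and at $a=\alpha-2\delta$. Let $\delta\to0$, and note that $\alpha(d-1)=(2d-3)/2$.
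\end{proof}

\section{Conclusion}
For the model of Section~\ref{SecDef} at equilibrium, with $d$ fixed:
\begin{itemize}
\item[---] a capacity of $(d/(d-1)+o(1))\beta$ files per node suffices w.h.p.\ for the whole network if and only if $\beta\gg\log\log N$;
\item[---] as long as $\beta=O(\sqrt{N/\log\log N})$, the maximal load is $\mu_N$ up to an additive constant;
\item[---] beyond this scale, the failures add a margin equivalent to $\sigma_d\Lambda$, where $\sigma_2=2/3$.
\end{itemize}
We have identified the limit distribution of $M$ only under the assumption of Theorem~\ref{th2}. For smaller loads this question is left open.

\appendix
\section{Convergence Results}

\subsection*{Proof of Lemma~\ref{apriori}}
(a) Let $\theta=1/(16d\beta)$ and $q=(e^\theta-1)d/(N-1)$, so that $Fq\leq1/4$. By~\eqref{dest2},
\[
\Omega e^{\theta Q_j}\leq1-e^{\theta Q_j}+e^{\theta Q_j}\sum_i(e^{qQ_i}-1)\leq1-\tfrac12e^{\theta Q_j}.
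\]
Hence $\E e^{\theta Q_j}\leq2$, which gives the tail and moment bounds. If $M\leq C_0\beta L$, then in both regimes $e\,\E B^*/m\leq N^{-1/3}$ and $m\geq30$. So $\P(B^*\geq m)\leq(e\,\E B^*/m)^m\leq N^{-10}$. Failures occur at the constant rate $N$, so the state seen at a failure has the invariant distribution. The expected number of failures in $[-7L,0]$ which violate one of the last two assertions is thus $O(LN^{-8})$.

(b) Let $n_j(t)$ count the files received by node $j$ during $(t_0,t]$, at failures just before which $Q_j\geq k$ and $\beta x_k^{d-1}\leq y$. At such a failure of node $i$, each file goes to $j$ with probability at most $Cy/F$, by~\eqref{dest2}. So $(1+1/y)^{n_j}$ is multiplied on average by at most $e^{CQ_i/F}\leq1+C'Q_i/F$. It follows that $(1+1/y)^{n_j(t)}e^{-C'(t-t_0)}$ is a supermartingale. By Markov's inequality and a union bound, w.h.p.\ $n_j(0)\leq CL/\log(1+1/y)$ for all $j$. By~(a), a node which comes from below $k$ overshoots this level by at most $m$. \qed

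\subsection*{Proof of Proposition~\ref{var}}
Sums are over $k\geq1$ unless stated otherwise. Let $g_k=x_k^d-\xi_k^d$ and
\[
\cV=\cV_1-\cV_2,\qquad\cV_1=\sum_k\frac{x_k^{d+1}}{d+1},\qquad\cV_2=\sum_k\xi_k^dx_k.
\]
We prove that, in every state,
\begin{equation}\label{lyap}
\Omega\cV\leq-\sum_ke_kg_k+CM/N.
\end{equation}
The first assertion follows, because $\E\Omega\cV=0$, $e_kg_k\geq\xi_k^{d-1}e_k^2$ and $\E M\leq C\beta L$. Let $c_0$ be a small constant.

\emph{States with $M\leq c_0N$.} Let $V_{i,k}$ be the number of files which get height exactly $k$ when node $i$ fails. The jump of $Nx_k$ is $V_{i,k}-\ind{Q_i\geq k}$. By Taylor's formula,
\[
\Omega\cV\leq\sum_kg_k\,\Omega x_k+\frac d{2N^2}\sum_i\Big(Q_i+\sum_k\E(V_{i,k}^2)\Big),
\]
where expectations are conditional on the state. By~\eqref{sde},
\[
\Omega x_k=-e_k+\beta(g_{k-1}-g_k)+\rho_{k-1}-\rho_k.
\]
Put $\cD=\sum_k(g_k-g_{k-1})^2$. Since $g_0=\rho_0=0$, summation by parts gives
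\[
\sum_kg_k\,\Omega x_k+\sum_ke_kg_k=-\frac\beta2\cD+\sum_k\rho_k(g_{k+1}-g_k)\leq-\frac\beta4\cD+\frac1\beta\sum_k\rho_k^2.
\]
From $p_k=g_k-g_{k+1}+\xi_{k+1}/\beta$ we get $\sum_{k\geq0}p_k^2\leq2(\cD+1/\beta)$. By~\eqref{rho} and Young's convolution inequality,
\[
\frac1\beta\sum_k\rho_k^2\leq\frac{C\beta^2}{N^2}+C\beta\frac{M^2}{N^2}\Big(\cD+\frac1\beta\Big).
\]

The variable $V_{i,k}$ counts the nodes $j$ with $Q_j<k$ which receive at least $k-Q_j$ files. These events are pairwise negatively correlated. Indeed, given one coordinate of a multinomial vector, another one is binomial and stochastically decreasing in the first. Hence $\E(V_{i,k}^2)\leq\E V_{i,k}+(\E V_{i,k})^2$. Moreover $\sum_kV_{i,k}=Q_i$ and
\[
\E V_{i,k}\leq CQ_i\sum_{n\geq0}\P(B^*\geq n)\,p_{k-1-n}.
\]
Young's inequality gives $\sum_k\E(V_{i,k}^2)\leq Q_i+CQ_i^2(\cD+1/\beta)$. Since $\sum_iQ_i^2\leq N\beta M$ and $\beta\leq M\leq N$, we arrive at
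\[
\Omega\cV\leq-\sum_ke_kg_k-\frac\beta4\cD+\frac{CM}N(\beta\cD+1).
\]
This is~\eqref{lyap} if $c_0$ is small.

\emph{States with $M>c_0N$.} Let $\omega_n=\int_{(n-1)/N}^{n/N}u^d\diff u$, which increases with $n$. If $Q_{(1)}\geq\dots\geq Q_{(N)}$ are the sorted loads, then $\cV_1=\sum_n\omega_nQ_{(n)}$. Any other ordering of the nodes gives a sum at least as large.

Emptying node $i$ changes $\cV_1$ by at most $\sum_{k\leq Q_i}(-x_k^d/N+d/N^2)$. Sort the other nodes, put $i$ last, and keep this ordering while the files are added. Each file adds at most $\omega_{n^*}\leq(n^*/N)^d/N$, where $n^*$ is the largest of its $d$ sampled ranks. Since $\P(n^*\leq n)=(n/N)^d+O(1/N)$, one has $\E[(n^*/N)^d]=1/2+O(1/N)$. Therefore
\[
\Omega\cV_1\leq-\sum_kx_k^{d+1}+\beta/2+C\beta/N.
\]
Summation by parts gives $\cV_2=\beta\xi_1^d-\beta^{-1}\sum_k\xi_{k+1}s_k$, and $\beta\xi_1^d\geq\beta-1$. By~\eqref{sde} and~\eqref{rho1},
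\[
-\Omega\cV_2\leq\sum_k\xi_k^dx_k+\sum_k\xi_kx_k^d-\beta+1+CM/N.
\]
Finally $\sum_k\xi_k^{d+1}=\beta\sum_k\xi_k^d(\xi_{k-1}^d-\xi_k^d)\leq\beta/2$. Adding up, $\Omega\cV\leq-\sum_ke_kg_k+1+CM/N$. This is~\eqref{lyap}, since $1<M/(c_0N)$.

\emph{Second assertion.} Let $k$ be the last index with $\beta\xi_k^{d-1}\geq1+\eps$, or $k=0$ if there is none. By Lemma~\ref{profile}, $\bar s_k\leq2+\eps$ and $\sum_{j=1}^k\xi_j^{1-d}\leq C\beta L$. The Cauchy--Schwarz inequality gives $\E\sum_{j\leq k}|e_j|\leq C\eps L$. Since $\sum_je_j=0$,
\[
\sum_{j>k}|e_j|\leq s_k+\bar s_k\leq2\bar s_k+\sum_{j\leq k}|e_j|,
\]
which completes the proof. \qed

\subsection*{Proof of Lemma~\ref{gauss}}
Let $\nu$ be the image of the uniform distribution on $[0,1]$ under $v\mapsto c_d(1-v^{d-1})$. For $q\geq0$ put
\[
\phi(u,q)=qu^d-\big(q-c_d(1-u^{d-1})\big)^+\quad\text{if }0<u\leq1,
\]
and $\phi(u,q)=0$ if $u\geq1$. Let $W$ be a white noise with intensity $\diff r\,\nu(\diff q)$, $r\in\R$. For $u_0>0$ define
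\begin{equation}\label{H}
H(t)=\int\frac{\phi(u_0e^{t-r},q)}{u_0e^{t-r}}\,W(\diff r,\diff q).
\end{equation}
This process is stationary, and its law does not depend on $u_0$.

Write $n=d-1$. For $w\leq u\leq1$,
\[
\int_0^1(u^n-v^n)^+(w^n-v^n)^+\diff v=\frac1{c_d}\Big(u^nw^d-\frac{w^{2d-1}}{2d-1}\Big).
\]
Since $\phi(u,c_d(1-v^n))=c_d[(1-v^n)u^d-(u^n-v^n)^+]$, four applications of this formula give
\[
\int\frac{\phi(u,q)\phi(w,q)}{c_d\,uw}\,\nu(\diff q)=u^{n-1}w^n+\frac{u^nw^{2n}+u^{2n}w^n-2du^nw^n-w^{2n}/u}{2d-1}.
\]
Put $w=ue^{-|t|}$, multiply by $c_d$ and integrate with respect to $\diff u/u$ on $(0,1)$. The covariance of $H$ is
\[
\frac{c_d\,d}{3n(4n^2-1)}\big(2e^{-n|t|}-e^{-2n|t|}\big),
\]
as announced. The same computation shows that the part $r>t$ of the integral~\eqref{H} has variance at most $Cu_0$ when $u_0\leq 1$.

The covariance has a Lipschitz second derivative, so $H$ has a version with $C^1$ paths. Borell's inequality on unit intervals and a union bound give the estimate of $|H|+|H'|$.

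For~\eqref{gumbel} we use Theorem~8.2.7 of Leadbetter et al.~\cite{LLR}. It concerns a continuous centered stationary Gaussian process whose covariance is $1-\lambda_2t^2/2+o(t^2)$ at $0$, with $\lambda_2>0$, and $o(1/\log t)$ at infinity. If $\mathsf M_T$ is its maximum on $[0,T]$ and $a_T=\sqrt{2\log T}$, then
\[
\lim_{T\to\infty}\P\big(a_T(\mathsf M_T-a_T)\leq x\big)=\exp\big(-e^{-x}\sqrt{\lambda_2}/(2\pi)\big).
\]
For $H/\sigma_d$ one has $\lambda_2=2n^2$. For $T=aL$ one has $a_T=\ell+(\log a+o(1))/\ell$. \qed

\subsection*{Proof of Proposition~\ref{bulk}}
If $\beta\leq N^{1/4}$, then $u_0=1$, $s_0=Y$ and $\Lambda\to0$. Any coupling works, by Lemmas~\ref{apriori} and~\ref{gauss}. Assume that $\beta>N^{1/4}$.

\emph{Step 1: choice of the level.} By Lemma~\ref{profile}, at least $\beta L^{-O(1)}$ levels satisfy $L^{-30}\leq\xi_k\leq2L^{-30}$. By Proposition~\ref{var} and~\eqref{rho1}, one of them, $k_0$, satisfies
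\begin{equation}\label{choice}
\E(e_{k_0}^2)\leq L^{O(1)}/N,\qquad\E|\rho_{k_0}|\leq L^{O(1)}\beta/N.
\end{equation}
Note that $Y\geq\beta L^{-O(1)}$ and $\beta-Y\leq k_0\leq C\beta$.

Let $n=\lfloor Y\rfloor\geq m$. By monotonicity, $x_{k_0-m}\leq\xi_{k_0-2n}+n^{-1}\sum_k|e_k|$, and $\xi_{k_0-2n}\leq Cu_0$. By Proposition~\ref{var}, at a fixed time, $x_{k_0-m}\leq Cu_0$ except with probability $N^{-1/5}$. Apply this on a grid of $[-7L,0]$ with mesh of order $u_0$. W.h.p.\ each cell contains $O(Nu_0)$ failures, and a failure lowers $x_{k_0-m}$ by at most $1/N$. So w.h.p.\ $x_{k_0-m}\leq Cu_0$ on $[-7L,0]$. Lemma~\ref{apriori}(b) with $y=CY$ completes the proof of~\eqref{b2}.

\emph{Step 2: reduction to a grid.} Let $D_j=s_j-\bar s_j=-\sum_{i\leq j}e_i$. The drift of $D_{k_0}$ is
\[
-D_{k_0}+\beta(x_{k_0}^d-\xi_{k_0}^d)+\rho_{k_0}.
\]
By Proposition~\ref{var} and~\eqref{choice}, its first two terms have second moments at most $L^{O(1)}\eps^2$. By the Markov and Cauchy--Schwarz inequalities, w.h.p.\ the integral of the drift over every subinterval of $[-5L,0]$ of length at most $\omega$ is bounded by $L^{O(1)}\eps(\sqrt\omega+N^{-1/2})$.

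The jumps of $\cM_{k_0}$ occur at rate $N$ and are bounded by $M/N$. By the Burkholder--Rosenthal inequality, its oscillation on an interval of length $\omega$ has a fourth moment at most $C\eps^4L^4(\omega^2+\omega/N)$. Take a grid $\mathcal G$ of $[-5L,0]$ with mesh $\omega$ of order $L^{-C_3}$, where $C_3$ is large. Then w.h.p.\ both $D_{k_0}/(\eps u_0)$ and $H$ oscillate by at most $L^{-2}$ on each cell. It is thus enough to couple them within $O(L^{-2})$ at the $L^{O(1)}$ points of $\mathcal G$.

\emph{Step 3: linearization.} Use~\eqref{duh} with the profile $(\xi_j)$, $k'=0$, $k=k_0$ and $t_0=t-L$. The boundary term vanishes, and the initial term is at most $\beta/N$ in absolute value. For $1\leq j\leq k_0$ we have $R_j\leq C\beta e_j^2$ and
\begin{equation}\label{occ}
\int_0^\infty\mathbf P(K_r=j)\diff r=1/a_j\leq L^{O(1)}/\beta.
\end{equation}
By Proposition~\ref{var} and~\eqref{rho1},
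\[
\E\Big|\frac{D_{k_0}(t)}{\eps u_0}-X(t)\Big|\leq\frac{L^{O(1)}}{\sqrt N},\qquad X(t)=\frac1{\eps u_0}\sum_{j=1}^{k_0}\int_{t-L}^tG_j(t-r)\diff\cM_j(r).
\]
So we may replace $D_{k_0}/(\eps u_0)$ by $X$ on $\mathcal G$.

\emph{Step 4: the brackets.} The variable $X(t)$ is a compensated sum of jumps. A failure of node $i$ at time $t-r$, $0\leq r\leq L$, contributes $\chi_i(r)/(\sqrt Nu_0e^r)$, where
\[
\chi_i(r)=\frac1\beta\sum_{j=0}^{k_0}\mathbf P(K_r=j)\big(U_{i,j}-(Q_i-j)^+\big),\qquad|\chi_i(r)|\leq\frac M\beta.
\]
We claim that
\begin{equation}\label{jump}
\int_0^L\E\,\frac1N\sum_i\big|\chi_i(r)-\phi(u_0e^r,Q_i/\beta)\big|\diff r\leq N^{-c}.
\end{equation}
The variable $U_{i,j}$ is the binomial number of files sent to nodes with load at least $j$, plus a nonnegative remainder. By~\eqref{dest1} and~\eqref{sde}, the conditional mean of this remainder, averaged over $i$, is at most $|\rho_j|+C\beta/N$. Thus
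\[
\frac1{N\beta}\sum_i\E\big(|U_{i,j}-Q_i\xi_j^d|\mid Q\big)\leq\beta^{-1/2}+C/N+|\rho_j|/\beta+d|e_j|,
\]
and the left-hand side is $0$ for $j=0$. By~\eqref{occ}, \eqref{rho1} and Proposition~\ref{var}, replacing $U_{i,j}$ by $Q_i\xi_j^d$ in~\eqref{jump} costs at most $N^{-c}$.

Until it is absorbed at $0$, the process $\log\xi_{K_r}$ has drift $1+O(1/Y)$ and a bracket with density $O(1/Y)$. Hence $\mathbf E|\xi_{K_r}-\min(1,u_0e^r)|\leq N^{-c}$ for $r\leq L$. By Lemma~\ref{profile},
\begin{equation}\label{quant}
j/\beta=c_d(1-\xi_j^{d-1})+O(\beta^{-1}\log\beta)\quad\text{as long as }\beta\xi_j^{d-1}\geq1.
\end{equation}
These two facts prove~\eqref{jump}.

The terms $\xi_j$ not covered by~\eqref{quant} have a sum at most $2$. So~\eqref{quant} and Proposition~\ref{var} show that the expected Wasserstein-$1$ distance between $N^{-1}\sum_i\delta_{Q_i/\beta}$ and $\nu$ is at most $N^{-c}$. The function $\phi(u,\cdot)$ is $1$-Lipschitz and vanishes at $0$. Also $M/\beta\leq C_0L$ except with probability $N^{-9}$, and $M/\beta\leq N$ always.

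Let $H_0(t)$ be the part $r\leq t$ of the integral~\eqref{H}. View $(X(t))_{t\in\mathcal G}$ and $(H_0(t))_{t\in\mathcal G}$ as the terminal values of two vector martingales indexed by $r\in[-6L,0]$. Let $\Sigma(r)$ and $\bar\Sigma(r)$ be the densities of their brackets; the second one is deterministic. The preceding estimates give, with a smaller $c$,
\[
\int_{-6L}^0\E\big|\Sigma_{t,t'}(r)-\bar\Sigma_{t,t'}(r)\big|\diff r\leq N^{-c},\qquad t,t'\in\mathcal G.
\]
Moreover, the expected sum of the cubes of the norms of the jumps of the first martingale is at most $L^{O(1)}N^{-1/2}$.

\emph{Step 5: the coupling.} We follow the smoothing argument behind Yurinskii's coupling, see~\cite{CMU}. Equip $\R^{\mathcal G}$ with the supremum norm. For a Borel set $\mathcal A$, let $\mathcal A^\theta$ be its closed $\theta$-neighborhood, and take $\theta=L^{-2}$. Convolve the indicator of $\mathcal A^\theta$ with a smooth product density supported by $[-\theta,\theta]^{\mathcal G}$. This gives a function $g$ with $\mathbf 1_{\mathcal A}\leq g\leq\mathbf 1_{\mathcal A^{2\theta}}$, whose partial derivatives of order at most $3$ are bounded by $C\theta^{-3}$.

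Let $g_r$ be the convolution of $g$ with the centered Gaussian distribution of covariance $\int_r^0\bar\Sigma$. Apply It\^o's formula to $g_r$ along the first martingale, and expand each jump to the second order. What remains in expectation is the difference of the brackets and the cubic remainder, so
\[
|\E g(X)-\E g(H_0)|\leq L^{O(1)}N^{-c}.
\]
Hence $\P(X\in\mathcal A)\leq\P(H_0\in\mathcal A^{2\theta})+L^{O(1)}N^{-c}$ for all Borel sets $\mathcal A$. By Strassen's theorem~\cite{Strassen}, such an inequality yields a coupling in which the two vectors are within $2\theta$ of each other, except with probability $L^{O(1)}N^{-c}$. Regular conditional distributions extend it to a coupling of $Q$ and $H$.

Finally, $H(t)-H_0(t)$ is Gaussian with variance at most $CL^{-30}$. So w.h.p.\ it is at most $L^{-2}$ in absolute value on $\mathcal G$. This proves~\eqref{b1}. \qed

\end{document}
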